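# The Price of Linearity: Depth and Width of Hybrid Models on Node-Local Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph sequence models turn a graph into tokens and pass them to a sequence model, often a stack of linear recurrences and attention. One argument for this design is that a single recurrent layer with hidden state $O(k)$ decides connectivity whenever the edge order has node locality $k$. That layer, however, is nonlinear. We ask what the same task costs when the recurrences are linear. We prove that at width $d$, for any $d$ from about $k^2$ up to $2^{k^{1-\varepsilon}}$, the optimal depth is $\Theta(k\log k/\log d)$. In particular, polynomial width needs $\Theta(k)$ layers. We also prove that constant depth needs width exponential in $k$. The lower bounds use no complexity conjecture. They allow dense input-dependent transitions, scans in both directions, arbitrary token-wise maps, $N^{o(1)}$ bits of precision on $N$ edges, and attention layers with $N^{o(1)}$ distinct key–value pairs.

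## 1 Introduction

Sequence models have become a common alternative to message passing on graphs. Their cost depends on the order in which the graph is presented. Behrouz et al. (2024) measure the quality of an edge order by its *node locality* $k$, the largest distance between two edges that share a node. Their Theorem 4 decides connectivity with one recurrent layer of hidden state $O(k)$, however long the input is. This motivates their model GSM++, which combines a locality-seeking tokenizer with Mamba (Gu & Dao, 2023) and attention.

The theorem and the model use different kinds of recurrence. The theorem stores component labels and rewrites them when components merge, which is nonlinear in the state. Mamba and its successors are linear in the state. A linear layer can run any automaton by assigning one coordinate to each state, but here that takes $k^{\Theta(k)}$ coordinates. This leaves a basic question: *does the benefit of node locality survive when the recurrence is linear?*

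Existing lower bounds do not answer it. For fixed $k$ the task is finite-state, so circuit classes do not separate dense linear layers from nonlinear ones on it. Any stretch of the input has a composable summary of $O(k\log k)$ bits, so communication arguments stop at polynomial width. The groups that arise in the task are permutation groups on $O(k)$ points, which linear layers track cheaply.

**Contributions and Roadmap.** In §2, we define a general class of hybrid models. In §3.1, we show that a linear layer of polynomial width can only account for a constant amount of locality, so shallow models must be very wide. In §3.2, we give a construction that matches this bound. Background is in Appendix A, related work in Appendix B, and proofs in Appendices C and D.

## 2 Encoding Local Graphs: A General Model

### 2.1 Tokenization

The input is a simple graph without isolated nodes, listed as edges $e_1,\dots,e_N$. Nodes are numbered in order of first appearance.

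**Definition 1** (Behrouz et al., 2024). The list is *$k$-local* if $|i-j|\le k$ whenever $e_i$ and $e_j$ share a node.

We assume $k\ge2$. The task is to decide whether a $k$-local input is connected.

### 2.2 Global Encoding

A layer maps tokens $x_1,\dots,x_N$ to tokens $y_1,\dots,y_N$. Tokens may be of any size. The maps $A_i,b_i,g_i,\gamma_i$ below are arbitrary and may depend on $i$ and $N$. They therefore absorb MLPs, gates, residual connections and absolute positional encodings.

**Linear Recurrent Layers.** A layer of width $d$ and precision $p$ starts from a fixed row vector $h_0\in\mathbb R^d$ and computes
$$h_i=h_{i-1}A_i(x_i)+b_i(x_i),\qquad y_i=g_i(x_i,\tilde h_i),\qquad \|\tilde h_i-h_i\|_\infty\le2^{-p}.$$
It may instead scan from right to left. A *run* is a choice of all the readings $\tilde h_i$. We require $h_i\in[-1,1]^d$ in every run on every $k$-local input.

After rescaling, this includes exact fixed-point recurrences and states of polynomial magnitude. Rounding is not fed back into the recurrence, since that would make it nonlinear.

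**Attention Layers.** Each position publishes a symbol $\gamma_i(x_i)\in[m]$. The output $y_i$ is any function of $i$, $x_i$, and the exact counts of each symbol before and after $i$. This includes causal and non-causal softmax attention with arbitrary queries, provided the keys and values of all heads jointly take at most $m$ values.

**Definition 2.** A *hybrid model* of depth $L$ is a stack of $L$ such layers, in any order, applied to $e_1,\dots,e_N$. It *solves $k$-local connectivity at length $N$* if its last output token gives the correct answer in every run on every $k$-local input.

## 3 Choosing Depth and Width

### 3.1 Shallow Models Need Exponential Width

With enough precision, a single coordinate can store the whole input. Our first result says that a model that is too small must use polynomially many bits of precision or polynomially many attention symbols.

**Theorem 1.** *Let $t=\lfloor k/(300L)\rfloor$ and suppose that $4(d+2)^8\le(5L)^t$. Every hybrid model of depth $L$ and width $d$ that solves $k$-local connectivity at length $N$ satisfies*
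$$p+m=\Omega\big(N^{1/((2d+4)L)}\big),$$
*where the constant depends only on $k$, $L$ and $d$.*

The proof views the input as a program that cuts, joins and permutes $\Theta(k)$ parallel strands. For each layer, we find two program fragments that have different effects on the graph and almost the same effect on the state. From these we build an arbitrary program that the layer cannot follow. This uses up $O(t)$ strands, and we repeat the argument on the next layer.

To find the fragments, we use a gadget that overwrites a strand exactly when none of $2t$ swaps is applied. On a suitable interval, boundedness makes the settings that overwrite nothing act almost isometrically on the state. A narrow linear layer cannot single out the one remaining setting, so overwriting is almost an isometry too. A bounded space cannot keep exponentially many histories of overwrites apart, so two of them collide.

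**Takeaway.** Merging and discarding components requires conditional forgetting, and this is expensive for a linear recurrence.

### 3.2 Trading Width for Depth

Next, we show that extra layers reduce the width.

**Theorem 2.** *For each $1\le t\le k$, a stack of $2\lceil k/t\rceil+2$ left-to-right linear layers with 0/1 states and width $k^{O(t)}$ solves $k$-local connectivity at every length. For $t=1$, width $O(k^2)$ suffices. A single layer of width $k^{O(k)}$ also suffices.*

Call $(L,d)$ *sufficient* for $k$ if, for every $N$, some hybrid model of depth $L$ and width $d$ solves the task, with $p+m=N^{o(1)}$ as $N\to\infty$.

**Corollary 1.** *There is a constant $c_0$ such that the following hold.*

1. *Fix $\varepsilon>0$. For $c_0k^2\le d\le2^{k^{1-\varepsilon}}$, the least sufficient depth is $\Theta(k\log k/\log d)$.*
2. *At any fixed depth, the least sufficient width lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$.*

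**Takeaway.** One nonlinear layer of width $O(k)$ does the work of $\Theta(k)$ linear layers of any polynomial width. Reverse scans, logarithmic precision and the attention layers of §2.2 save at most a constant factor in depth.

## 4 Conclusion

Node locality makes the cost of connectivity independent of graph size for linear recurrences too, but either the depth or the width must grow quickly with $k$. We determined the optimal depth up to a constant factor for all widths from $c_0k^2$ to $2^{k^{1-\varepsilon}}$.

The lower bound is a worst-case statement for $N$ very large compared with $k$ and $d$. It does not cover attention that addresses positions with $\Theta(\log N)$-bit keys or relative position biases. At constant depth, a factor $\log k$ in the exponent remains open.

## A Backgrounds

A *diagram* on $r$ strands is a partition of the left points $1,\dots,r$ and the right points $1',\dots,r'$ into blocks. To multiply two diagrams, glue the right points of the first to the left points of the second, take connected components, and keep the outer points. The same rule applies when the two sides have different sizes.

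Diagrams on $r$ strands form the partition monoid $\mathcal P_r$, which has identity $1$ and contains $S_r$. The *rank* of a diagram is the number of blocks meeting both sides. We write $a\otimes b$ for $a$ and $b$ side by side.

A word $a_1\cdots a_n$ is *clean* if every component of the glued picture contains a left point of $a_1$ or a right point of $a_n$. We write $w\Rightarrow a$ if $w$ is clean and has product $a$. Replacing a letter $a$ by a word $w\Rightarrow a$ changes neither the product nor cleanliness.

We use three kinds of diagrams, each equal to the identity on the other strands:

- $\mathrm{cut}(u)$ has blocks $\{u\}$ and $\{u'\}$.
- $\mathrm{join}(u,v)$ has the block $\{u,v,u',v'\}$.
- The copy $[s\leftarrow u]$ has blocks $\{s\}$ and $\{u,u',s'\}$.

For $u,v\ne s$,
$$[s\leftarrow u]\,[s\leftarrow v]\Rightarrow[s\leftarrow v].\tag{1}$$

## B Related Work

**Sequence Models for Connectivity.** Node locality is the edge-bandwidth of an ordering (Jiang et al., 1999). Behrouz et al. (2024) give the nonlinear upper bound and a conditional lower bound for Transformers at locality 12. Their recurrent lower bounds, derived from Sanford et al. (2024), concern unrestricted edge orders.

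**Limits of Linear Recurrences.** Merrill et al. (2024) place diagonal models in $\mathsf{TC}^0$ and show that dense transitions simulate every automaton. Merrill et al. (2026) separate linear from log-precision nonlinear recurrences assuming $\mathsf{PNC}^1\ne\mathsf L$. Terzić et al. (2025) show that some $n$-state automata need width $n-1$, for a single layer that encodes each state by a unique vector. We allow many layers and arbitrary encodings.

The closest multi-layer bound is due to Zubić et al. (2026), whose layer definition is similar to ours. They prove $d^2p=\Omega(n/L^3)$ for composing $L+3$ functions on $[n]$. Their proof replaces each stretch of input by an $O(d^2p)$-bit summary. Stretches of a $k$-local input already have $O(k\log k)$-bit summaries, so that method cannot give superpolynomial width here.

**Diagram Monoids.** Khovanov et al. (2024) bound the dimensions of representations of diagram monoids. East et al. (2026) give a $2^r$-dimensional representation of the twisted partition monoid. Its entries double with each closed component, so it has unbounded states. Bounds on representations do not directly apply to a layer, whose matrix may depend on the word as well as on its product. Theorem 2 follows the rank-by-rank idea of Krohn–Rhodes theory (Krohn & Rhodes, 1965; see Auinger, 2012, for diagram monoids).

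**Borrowed Tools.** Lemma 3 adapts the quasirandomness argument of Gowers (2008). Steps 1–3 of Lemma 4 are a quantitative form of the fact that a minimal idempotent of a compact semigroup cuts out a compact group (Numakura, 1952). The bases in Lemma 5 are barycentric spanners (Awerbuch & Kleinberg, 2008).

## C Proof of the Lower Bound

### C.1 Families of Inputs

Fix a model that solves $k$-local connectivity at length $N$.

**Definition 3.** An *$(r,n)$-family at level $\ell$* divides the positions into $n$ consecutive nonempty segments. To each word $a_1\cdots a_n$ over $\mathcal P_r$ it assigns a $k$-local input and a run of the first $\ell$ layers, such that:

- **(F1)** the input is connected if and only if the word is clean;
- **(F2)** the tokens of segment $i$ after layer $\ell$ depend only on $a_i$.

**Lemma 1.** *If $12r+3\le k$ and $n=\lfloor(N-2r)/(5r+1)\rfloor\ge1$, there is an $(r,n)$-family at level 0.*

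*Proof.* The nodes are those of a backbone path, separate copies of the $2r$ points of each $a_i$, and $r$ further nodes that serve as the left points of a letter $a_{n+1}$. Segment $i$ lists:

1. the next $2r+1$ backbone edges, on nodes $v_0,\dots,v_{2r+1}$;
2. $r$ edges matching the right points of $a_i$ to the left points of $a_{i+1}$;
3. a spanning tree of each block of $a_i$, padded to $2r$ edges in total with chords $v_0v_j$, $j\ge2$.

Segment 1 begins with $r$ extra edges from the first backbone node to the left points of $a_1$. Segment $n$ ends with $r$ extra edges from the last backbone node to the left points of $a_{n+1}$. It then prolongs the backbone until there are $N$ edges.

The edges at any node lie in a window of $2(5r+1)+2r+1\le k$ positions. A component of the glued picture meets the backbone exactly when it contains an outer point, which gives (F1). Item 3 introduces no nodes, so the numbering is independent of the word. This gives (F2). ∎

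### C.2 A Universal Program

A *switch* is a choice between $[s\leftarrow u]$ and $[s\leftarrow v]$, with $s,u,v$ distinct. A *program* is a list of instructions, each a fixed diagram or a switch. On four extra strands $g,s,z_1,z_2$, let
$$\kappa=[s\leftarrow g][z_1\leftarrow g][z_2\leftarrow g].$$
Note that $\kappa\kappa\Rightarrow\kappa$.

**Lemma 2.** *For $r\ge2$ there is a program on $r+4$ strands such that, for every $a\in\mathcal P_r$, some setting of its switches gives a word $w\Rightarrow a\otimes\kappa$.*

*Proof.* For distinct $u_1,u_2\in[r]$, consider this routine:

1. Cut $z_1$ and $z_2$.
2. For each of the six pairs $\{u,v\}\subset\{u_1,u_2,z_1,z_2\}$, apply the switch between $[s\leftarrow u]$ and $[s\leftarrow v]$, followed by $\mathrm{join}(s,v)$.
3. Apply $[u_1\leftarrow z_1]$, $[u_2\leftarrow z_2]$ and $1\otimes\kappa$.

Each switch decides whether $u$ and $v$ are joined, and $z_i$ becomes the right point $u_i'$. So the routine cleanly produces $c\otimes\kappa$ for any diagram $c$ that is the identity outside $u_1,u_2$.

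Every $a$ is a product of at most $4r$ such diagrams. First join the left points of each block. Next cut every strand, except one for each block meeting both sides. Use transpositions to send each uncut strand to a right point of its block. Finally, join the right points of each block. Each strand is cut at most once, so this word is clean.

The program makes $4r$ passes, each running the routine on every pair. Unneeded routines are set to $c=1$. ∎

### C.3 Narrow Layers Cannot Test Many Swaps

Let $H\le S_r$ be generated by $2t$ disjoint transpositions. Let $\chi$ be a character of $H$ that equals $-1$ on exactly $t$ of them.

**Lemma 3.** *Suppose $\binom{\lfloor r/2\rfloor}{t}\ge4n^2$ and $q\ge2$. For arbitrary maps $Z_1,\dots,Z_q:S_r\to[-1,1]^{n\times n}$ and independent uniform $\pi_i\in S_r$, put*
$$F(\sigma)=\mathbb E\,[Z_1(\pi_1)\cdots Z_q(\pi_q)\mid\pi_1\cdots\pi_q=\sigma].$$
*Then every entry of $\sum_{\sigma\in H}\chi(\sigma)F(\sigma)$ has absolute value at most $4^tn\,2^{2-q}$.*

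*Proof.* Let $\tau$ be an irreducible unitary representation of $S_r$, of dimension $d_\tau$. Let $\Pi_\tau$ project onto its $\chi$-eigenspace, and suppose $\Pi_\tau\ne0$.

Extend the generators of $H$ to $h=\lfloor r/2\rfloor$ disjoint transpositions. These have a common eigenvector in the $\chi$-eigenspace, and its sign pattern has $j$ minus signs for some $t\le j\le h-t$. Elements of $S_r$ permute the $h$ transpositions arbitrarily by conjugation, so every pattern with $j$ minus signs occurs. Hence $d_\tau\ge\binom ht\ge4n^2$.

Each entry of $F$ is a sum of $n^{q-1}$ normalized convolutions $f=f_1*\cdots*f_q$ with $|f_i|\le1$. Put $\hat f_i(\tau)=\mathbb E_\pi f_i(\pi)\tau(\pi)$. Parseval's identity gives $\sum_\tau d_\tau\|\hat f_i(\tau)\|_F^2\le1$. In particular, $\|\hat f_i(\tau)\|\le1/(2n)$ whenever $\Pi_\tau\ne0$.

Apply Fourier inversion, then Cauchy–Schwarz to the first two factors:
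$$\Big|\sum_{\sigma\in H}\chi(\sigma)f(\sigma)\Big|=4^t\Big|\sum_\tau d_\tau\operatorname{tr}\big(\hat f_1(\tau)\cdots\hat f_q(\tau)\Pi_\tau\big)\Big|\le4^t(2n)^{2-q}.$$
Multiplying by $n^{q-1}$ finishes the proof. ∎

### C.4 Hiding a Switch from a Linear Layer

Let $r=\bar r+6t+1$, and call the first $\bar r$ strands *data strands*. For $a\in\mathcal P_{\bar r}$, let $\iota(a)\in\mathcal P_r$ be $a$ together with one block containing all other points. The map $\iota$ preserves products, and a word is clean if and only if its image is.

**The Gadget.** Name the other strands $\ast$ and $j^0,j^+,j^-$ for $j\in[2t]$. Let $H$ be generated by the swaps $(j^+\,j^-)$. Fix distinct data strands $s$ and $o$.

- The diagram $\alpha$ is the identity on the data strands. One block contains $\ast'$ and all non-data left points. The remaining right points form the blocks $\{j^0,j^+\}$ and $\{j^-\}$.
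- The diagram $\beta_o$ is the identity on the data strands other than $s,o$. One block contains $\ast$ and all non-data right points. The remaining blocks are
$$\{s',1^0\},\quad\{j^+,(j+1)^0\}\ \ (j<2t),\quad\{(2t)^+,o,o'\},\quad\{s,1^-,\dots,(2t)^-\}.$$

In $\alpha\beta_o$, a path runs from $s'$ through $1^0,1^+,2^0,\dots,(2t)^+$ to $o$. Inserting the swap $(j^+\,j^-)$ breaks the path at $j^+$ and attaches the piece ending there to $s$. The last piece stays attached to $o$, and the singletons of $\alpha$ are always leaves. Hence, for $\sigma\in H$,
$$\alpha\,\sigma\,\beta_o\Rightarrow\begin{cases}\iota([s\leftarrow o])&\text{if }\sigma=1,\\ \iota(1)&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 4.** *Suppose $\binom{\lfloor r/2\rfloor}t\ge4(D+1)^8$. For every $\lambda\ge1$ there is $B=O_{r,D}(\lambda^{2D+2})$ with the following property.*

*Let $X_1,\dots,X_B:\mathcal P_r\to\mathbb R^{D\times D}$. For a word $w=a_i\cdots a_j$ placed on an interval $[i,j]$, write $X(w)=X_i(a_i)\cdots X_j(a_j)$. Assume every such product has entries in $[-1,1]$. Then for all $\xi\in[-1,1]^D$ and distinct data strands $s,u,v$, there are words $w_u,w_v$ on $[1,B]$ with*
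$$w_u\Rightarrow\iota([s\leftarrow u]),\qquad w_v\Rightarrow\iota([s\leftarrow v]),\qquad\|\xi X(w_u)-\xi X(w_v)\|_2\le2^{-\lambda}.$$

*Proof.* Every $X(w)$ has operator norm at most $D$. Call $w$ *idle* if $w\Rightarrow\iota(1)$.

We will choose integers $G,q$ depending only on $r,D$, then $\nu=O(\lambda)$, then $P=O(\lambda)$. Put
$$J=G\nu,\qquad M=(J+1)P+J(q+2),\qquad B=M^{D+1}.$$
The letter $C$ denotes constants that depend on $r,D$ and not on these choices.

**Step 1: an interval of stable rank.** Let $V_j(X)$ be the product of the $j$ largest singular values of $X$, with $V_0=1$ and $V_{D+1}=0$. It is the norm of the $j$-th exterior power, so it is submultiplicative. Also, $V_j\le\frac12$ implies $V_{j+1}\le\frac12$.

For an interval $I$, let $\rho(I)\in\{0,\dots,D\}$ be the least $\rho$ such that some idle word on $I$ has $V_{\rho+1}\le\frac12$. Start with $[1,B]$ and split it into $M$ equal parts. If some part has a larger value of $\rho$, pass to that part and repeat.

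After at most $D$ moves we reach an interval $I$, split into $M$ parts, with the following properties for $\rho=\rho(I)$:

- every idle word on $I$ has $V_\rho>\frac12$;
- every part carries an idle word with $V_{\rho+1}\le\frac12$.

**Step 2: reduction to $\rho$ dimensions.** Group the parts of $I$, in order, into flush 0, slot 1, flush 1, …, slot $J$, flush $J$.

- A *flush* has $P$ parts, filled with the idle words just found. The matrix $E_j$ of flush $j$ has $V_{\rho+1}(E_j)\le2^{-P}$.
- A *slot* has $q+2$ parts. They receive the letters $\alpha,\pi_1,\dots,\pi_q,\beta_o$, each followed by identities. Here $o\in\{u,v\}$, $\pi_i\in S_r$, and $\sigma=\pi_1\cdots\pi_q\in H$. By (2), the slot is idle when $\sigma\ne1$.

Each flush is a factor of an idle word on $I$, so $V_\rho(E_j)\ge D^{-2D}/2$. Truncating the singular value decomposition therefore gives $U_j\in\mathbb R^{D\times\rho}$ and $W_j\in\mathbb R^{\rho\times D}$ with
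$$\|U_j\|\le D,\qquad\|W_j\|\le1,\qquad\|E_j-U_jW_j\|\le C2^{-P}.$$

Take any consecutive flushes and slots, and replace each $E_j$ by $U_jW_j$ in their product. When we expand in the errors, a term with $i$ errors has norm at most $D^{i+1}(C2^{-P})^i$. The product thus changes by at most $\zeta=D\big((1+CD2^{-P})^{J+1}-1\big)$. Choose $P=O(\lambda+\log J)$ so that
$$\zeta\le2^{-\lambda}/(4D^{D+2}).$$

If $\rho=0$, every product containing a flush has norm at most $\zeta$. The two choices of $o$ in slot 1 with $\sigma=1$, followed by flush 1 and padded with identities, then prove the lemma. So assume $\rho\ge1$.

For a word $w$ in slot $j$, put $T_j=W_{j-1}X(w)U_j$. Every consecutive product of these $\rho\times\rho$ matrices has norm at most $D(D+\zeta)\le2D^2$.

Suppose all slots are idle. The matrix of the word on $I$ has $\rho$-th singular value at least $1/(2D^{D-1})$, and it is within $\zeta$ of $U_0T_1\cdots T_JW_J$. So the least singular value of $T_1\cdots T_J$ is at least $1/(4D^D)$. Hence every prefix and suffix of this product has all singular values in $[1/K,K]$, where $K=8D^{D+2}$.

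**Step 3: idle slots are nearly isometric.** Fill the slots independently at random. Choose $o\in\{u,v\}$ and $\sigma\in H\setminus\{1\}$ uniformly, then a uniform factorization $\sigma=\pi_1\cdots\pi_q$. Define
$$Q_j=\mathbb E\big[(T_{j+1}\cdots T_J)(T_{j+1}\cdots T_J)^\top\big],\qquad\Phi_j=\|T_jQ_jT_j^\top-Q_{j-1}\|_F^2.$$
The eigenvalues of $Q_j$ lie in $[K^{-2},K^2]$.

The matrices $Y_j=(T_1\cdots T_j)Q_j(T_1\cdots T_j)^\top$ form a martingale. They satisfy $\|Y_J\|_F^2\le DK^4$ and $\|Y_j-Y_{j-1}\|_F^2\ge K^{-4}\Phi_j$. Martingale increments are orthogonal, so $\sum_j\mathbb E\Phi_j\le DK^8$.

Split the slots into $G$ groups of $\nu$ consecutive slots. In some group, which we call *good*, every slot has $\mathbb E\Phi_j\le DK^8/G$.

**Step 4: some copying words are nearly isometric.** Fix a good slot $j$ and $o\in\{u,v\}$. For each $\sigma\in H$, including $\sigma=1$, let $\varphi(\sigma)\ge0$ be the mean of $\Phi_j$ over all factorizations of $\sigma$. Step 3 gives
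$$\sum_{\sigma\ne1}\varphi(\sigma)\le2\cdot4^tDK^8/G.$$

Let $X^{(i)}(\pi_i)$ be the matrix of the part that holds $\pi_i$. Then $\Phi_j$ is a polynomial of degree at most four in the entries of $\prod_iX^{(i)}(\pi_i)$, with coefficients bounded by $C$. It is therefore a linear function of $\prod_i\big(1\oplus X^{(i)}(\pi_i)\big)^{\otimes4}$, again with coefficients bounded by $C$.

Lemma 3 with $n=(D+1)^4$ gives $|\sum_{\sigma\in H}\chi(\sigma)\varphi(\sigma)|\le C2^{-q}$. Hence $\varphi(1)\le C/G+C2^{-q}$.

Choose $G$ and $q$ so that this is at most $(1-2^{-1/D})^2K^{-4}$. Some factorization of $\sigma=1$ has $\Phi_j\le\varphi(1)$. By (2), it gives a slot word $w_{j,o}\Rightarrow\iota([s\leftarrow o])$, and its matrix satisfies
$$T_jQ_jT_j^\top\succeq2^{-1/D}Q_{j-1}.\tag{3}$$

**Step 5: a collision.** Fill the positions before $I$ with identities. The vector $\xi'$ entering $I$ then has norm at most $D^{3/2}$. Fill the slots before the good group with fixed idle words. In each good slot choose $w_{j,u}$ or $w_{j,v}$, and put $\eta_j=\xi'U_0T_1\cdots T_j$.

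At the end of the group, the $2^\nu$ choices give vectors of norm at most $C$ in $\mathbb R^\rho$. By a volume bound, two different choices give vectors within $C2^{-\nu/D}$ of each other. Let $j$ be the last slot where they differ.

By (3), the common steps after slot $j$ shrink Euclidean distances by a factor of at most $K^22^{\nu/(2D)}$. So the two values of $\eta_j$ are within $C2^{-\nu/(2D)}$.

Stop both words after flush $j$ and pad them with identities. By (1), they are clean and their products are the two required copies. After flush $j$, each true vector is within $D^{3/2}\zeta$ of its $\eta_jW_j$. The final vectors thus differ by at most
$$D\big(C2^{-\nu/(2D)}+2D^{3/2}\zeta\big),$$
which is at most $2^{-\lambda}$ for a suitable $\nu=O(\lambda)$. ∎

### C.5 Eliminating a Layer

Put $\mu=p+m+\log_2N$.

**Lemma 5.** *Suppose $r\ge6t+7$ and $\binom{\lfloor r/2\rfloor}t\ge4(d+2)^8$. There is $R=O_{r,d}(\mu^{2d+4})$ such that an $(r,n)$-family at level $\ell<L$, with $n\ge R$, yields an $(r',\lfloor n/R\rfloor)$-family at level $\ell+1$, for some $r'\ge r-6t-5$.*

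*Proof.* Each new segment will hold one copy of the program of Lemma 2 for $\mathcal P_{r'}$. Each instruction occupies $B$ old segments, so $R$ is $B$ times the program length. A fixed instruction is written as one letter followed by identities. Leftover old segments are filled with identities and added to the last new segment. It remains to choose two words for every switch.

*Attention layer.* Take $r'=r-4$ and $B=m\lceil\log_2(N+1)\rceil+1$. By (F2), the symbol counts of an old segment depend only on its letter. For a given switch, there are $2^B>(N+1)^m$ words over its two letters, so two of them have equal total counts.

Replace everything after their last difference by identities. The counts remain equal, and by (1) the two words now cleanly produce the two options of the switch. The counts of every new segment are then independent of its setting, which gives (F2).

*Recurrent layer.* Reversing the positions and reflecting all diagrams preserves (F1) and (F2), so assume the scan runs left to right. Take $r'=r-6t-5$, $\bar r=r'+4$ and $D=d+1$. The program is embedded by $\iota$.

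Let $\mathcal S_i$ be the finite set of vectors $(h,1)$ that the layer reaches after old segment $i$, over all words. Choose from $\mathcal S_i$ a basis of its span with maximal volume. By Cramer's rule, every element of $\mathcal S_i$ has coordinates in $[-1,1]$.

By (F2), old segment $i$ with letter $a$ acts linearly on $(h,1)$, and it maps $\mathcal S_{i-1}$ into $\mathcal S_i$. Let $X_i(a)$ be its matrix in these bases, padded with zeros to size $D\times D$. Each nonzero row of a consecutive product is the coordinate vector of a reachable state. So Lemma 4 applies, and we use it with $\lambda=p+\log_2(ND^2)$.

Choose the words from left to right. The *reference trajectory* takes the first option at every switch. At each switch, apply Lemma 4 with $\xi$ equal to the coordinates of the current reference state.

Now set the switches arbitrarily. At the start of a new segment, the difference between the actual and reference coordinates telescopes into at most $N$ terms, one for each earlier switch. Each term is a vector of norm at most $2^{-\lambda}$ times a matrix of norm at most $D$. The difference therefore has $\ell_1$ norm at most $ND^22^{-\lambda}=2^{-p}$.

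Every basis vector is a reachable state, so it stays in the cube throughout any continuation. By linearity, at every position of the new segment, the actual state is within $2^{-p}$ of the state obtained by running the same segment from the reference state. Use the latter as the reading $\tilde h$. This is a valid run, and its readings depend only on the setting of that segment. This gives (F2).

*Both cases.* For each $a\in\mathcal P_{r'}$, fix a setting given by Lemma 2. A new letter $a$ stands for a clean word with product $a\otimes\kappa$ or $\iota(a\otimes\kappa)$. Since $\kappa\kappa\Rightarrow\kappa$, the expanded word is clean exactly when the new word is. This gives (F1). ∎

### C.6 Proof of Theorem 1

The hypothesis forces $t\ge1$. Apply Lemma 1 with $r=22tL$, which satisfies $12r+3\le300tL\le k$.

Each use of Lemma 5 costs at most $11t$ strands, so $r\ge11tL$ throughout $L$ uses. Before each use we have $r\ge22t\ge6t+7$ and
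$$\binom{\lfloor r/2\rfloor}t\ge\binom{5tL}t\ge(5L)^t\ge4(d+2)^8.$$

Suppose $N\ge C\mu^{(2d+4)L}$ for a large enough $C=C(k,L,d)$. We then obtain a family at level $L$ with at least two segments. Let $c=\mathrm{cut}(1)$. The word $1\cdots1\,1\,c$ is clean, and $1\cdots1\,c\,c$ is not. By (F1) their inputs have different answers, and by (F2) their last output tokens agree. This contradicts correctness.

Hence $\mu=\Omega(N^{1/((2d+4)L)})$. The term $\log_2N$ in $\mu$ is negligible against this bound, and the theorem follows. ∎

## D Proof of the Upper Bound

### D.1 Proof of Theorem 2

We use three devices that are linear recurrences with 0/1 states, so that $p=2$ suffices to read them:

- an automaton in one-hot encoding;
- a shift register;
- a *latch*, which the current token either leaves alone or overwrites.

Doubling the width lets the readout see the previous state as well.

**From Edges to Diagrams.** The nodes of $e_{i-k},\dots,e_i$ first appear at positions in $[i-2k,i]$, so their numbers are distinct modulo $4k+2$. The first layer is a shift register of width $O(k\log k)$ that holds these residues.

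It outputs a diagram $a_i\in\mathcal P_k$. The left points stand for $e_{i-k},\dots,e_{i-1}$ and the right points for $e_{i-k+1},\dots,e_i$. Points that stand for the same edge are joined, and $e_i$ is joined to each earlier edge that it meets. Edges of index at most 0 are dummies, which $a_1$ joins to $e_1$.

Let $\omega_0$ be the discrete partition of $k$ points, viewed as a diagram with no left points, and put $\omega_i=\omega_{i-1}a_i$. The glued picture has the same components as the line graph. So the input is disconnected exactly when $\omega_N$ has several blocks, or some block of some $\omega_{i-1}$ reaches no right point of $a_i$. If position $i$ knows $\omega_{i-1}$, one final latch checks this.

**Removing $t$ Strands with Two Layers.** Consider the problem of computing $\omega_{i-1}$ at each position $i$ for a sequence in $\mathcal P_r$, where $1\le r\le k$. We reduce it to the same problem for $r'=\max(r-t,0)$. The problem for zero strands is trivial.

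Let $c_0=1$, and let $f_0$ be the all-singleton diagram from $r'$ points to $r$ points. Update them as follows.

- If $c_{i-1}a_i$ has rank greater than $r'$, put $c_i=c_{i-1}a_i$, $f_i=f_{i-1}$ and $a_i'=1$.
- Otherwise, factor $c_{i-1}a_i=gf$ through $r'$ middle points, using one for each block that meets both sides. Put $c_i=1$, $f_i=f$ and $a_i'=f_{i-1}g\in\mathcal P_{r'}$.

Let $\omega_i'$ be the partitions defined by the sequence $a_i'$. By induction,
$$\omega_i=\omega_i'f_ic_i.$$
It therefore suffices to compute $c_i$ with one layer and $f_i$ with a latch of width $O(k\log k)$.

For each pair $u,v$ of left points, run an automaton that stores the restriction of $c_i$ to $u$, $v$ and the right points. It also marks the blocks that meet both sides of $c_i$. This information and the next letter determine the new restriction, the new marks and the new rank, and hence whether to reset. Together, these automata determine $c_i$.

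More than $r'$ blocks are marked, so at most $t-1$ right points are not the least right point of a marked block. Listing each of these with the least right point of its block specifies the marked partition of the right points. There are at most $2(k+1)^2$ ways to add $u$ and $v$. Each automaton thus has at most $2(k+1)^2(k^2+1)^{t-1}$ states, and the layer has width $k^{O(t)}$.

For $t=1$, each $c_i$ is a permutation, and a reset occurs exactly when $a_i$ is not one. We then store $c_i$ as a permutation matrix, in width $O(k^2)$.

**Counting Layers.** The recursion has $\lceil k/t\rceil$ stages. With the first and last layers, the depth is $2\lceil k/t\rceil+2$. Finally, the register contents, $\omega_i$ and one flag form an automaton with $k^{O(k)}$ states, which gives the single-layer bound. ∎

### D.2 Proof of Corollary 1

If $(L,d)$ is sufficient, Theorem 1 gives $(5L)^{\lfloor k/(300L)\rfloor}<4(d+2)^8$. For fixed $L$ this means $d\ge2^{\Omega(k)}$, and the single layer of Theorem 2 completes part 2.

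In general, the same inequality gives
$$k/L=O\big(1+\log d/\log(5L)\big).$$
In the range of part 1, this first yields $L=\Omega(k/\log d)=\Omega(k^\varepsilon)$, so $\log(5L)=\Omega_\varepsilon(\log k)$. Substituting back and using $d\ge k$ gives $L=\Omega_\varepsilon(k\log k/\log d)$.

For the matching upper bound, apply Theorem 2 with $t=\max(1,\lfloor c\log d/\log k\rfloor)$ for a small absolute constant $c$. Take $c_0\ge1$ large enough for the case $t=1$. ∎
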